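# An Exact Safety Net for Waypoint Following with Bounded Errors and a Non-Steering Fallback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which control decisions a runtime monitor can accept for a Dubins-type robot that must reach a waypoint within speed limits. We extend the model of Bohrer, Tan, Mitsch, Sogokon and Platzer by bounded errors in steering, acceleration, sensed position and sensed speed. As in their work, the waypoint lies ahead and the speed interval is too wide to cross in one control cycle. The limits apply from arrival until the next waypoint. We: *i)* give a safe closed-form monitor that, when the errors vanish, accepts every decision theirs accepts, *ii)* show that its fallback reaches the goal within an explicit time on every run, even from rest, *iii)* show that the monitor is exact among those that use the current sensor reading and a non-steering fallback, and that steering within the path tolerance gains less than $1+\pi$ goal radii of distance, and *iv)* show that polynomial arithmetic cannot express this monitor but can approximate it safely at an exponential rate. The proofs are not machine-checked.

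## I. Introduction

A robot with an unverified controller can still be safe if a monitor inspects each decision and replaces dangerous ones by a trusted fallback [2]. Such a monitor should accept no dangerous decision. It should also reject few harmless ones, because every rejection interrupts the controller.

Bohrer et al. [1] verified such a safety net for waypoint following. Their safety theorem says that a monitored robot obeys the speed limits whenever it is within distance $\varepsilon$ of its waypoint. Their liveness theorem says that, if the robot is moving and the waypoint is ahead, *some* run reaches that goal. Both concern perfect sensing and a plant that executes commands exactly. The monitor condition is sufficient but not necessary. On a quarter circle of radius 5 m with $\varepsilon=1$ m, it allows 2.78 m for braking although 6.85 m are available.

Which decisions must a safety net reject? We answer this in the presence of four kinds of bounded error. We keep two assumptions of [1]: the waypoint is ahead, and the speed interval is wide enough for one cycle, now including the errors.

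- **Safety.** We give a closed-form monitor that enforces the path tolerance until arrival and the speed limits from arrival until the next waypoint (Theorem 1).
- **Liveness.** *Every* run of the fallback reaches the goal within an explicit time. The fallback needs no position measurement, and the robot may start at rest (Theorem 2).
- **Exactness.** If a decision is rejected, then for some state consistent with the sensor reading, no later choice of accelerations can guarantee success (Theorem 3). Steering within the path tolerance gains less than $(1+\pi)\varepsilon$ of distance (Theorem 4).
- **Arithmetic.** The exact monitor is not semialgebraic. We give safe semialgebraic monitors whose relative loss of distance is $O(4^{-j})$ after $j$ refinements. Without errors, even the coarsest accepts everything that [1] accepts (Theorem 5).

The main difficulty is geometric. Steering errors can shorten the way to the goal, and the worst error need not be constant. Using squared distance to the waypoint as the independent variable makes the dynamics linear and path length convex, which lets us find the worst case explicitly.

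## II. Related Work

To our knowledge, no earlier work gives a necessary and sufficient monitor for the problem of [1], even without errors.

### A. Safety Nets for Waypoint Following

- Our coordinates, annulus condition and three-case speed strategy come from [1]. Ishii [3] adapts that model to Autoware and proves safety and liveness again. The conservative factor $(1+|k|\varepsilon)^2$, the undisturbed plant and existential liveness remain.
- Kopylov et al. [4] verify a sufficient feasibility condition for waypoints that also prescribe a heading. Lin et al. [5] combine a verified monitor with online reachability analysis and a model predictive fallback. We treat neither headings nor obstacles.
- Mitsch et al. [6] verify obstacle avoidance under sensor and actuator errors. Xue and Yong [7] prove robust path tracking for a disturbed Dubins vehicle of fixed nominal speed.

### B. Optimal Control Envelopes

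- Exact braking conditions are known in one dimension, notably for train control [8]. Our speed argument builds on them.
- Kabra et al. [9], [10] characterize optimal envelopes implicitly by hybrid games and synthesize explicit ones, which need not be optimal. Like [9], we prove optimality by giving the environment a winning strategy.
- Estimation and safety control separate for certain order-preserving systems [11]. Theorem 3 shows a similar separation here.

### C. Shortest Paths

Shortest paths of bounded curvature go back to Dubins [12]. They have been studied with free final heading [13] and for vehicles that turn in only one direction [14]. The two-piece paths of Lemma 3 are of a kind familiar from this work, and our change of variables is the classical one to pedal coordinates. We prove directly the formulas we need.

## III. Background: Differential Dynamic Logic

We use the notation of differential dynamic logic (dL) [15]. The program $x:=*$ assigns any value, $?\phi$ discards runs where $\phi$ fails, and $\{x'=\theta\ \&\ \psi\}$ follows an ODE for any duration during which $\psi$ holds. Programs are combined by sequence ($;$), choice ($\cup$) and repetition (${}^*$). The formula $[\beta]\phi$ says that $\phi$ holds after every run of $\beta$.

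Our ODEs have measurable disturbance inputs and our tests contain arctangents. We therefore argue directly about runs, without using the dL proof calculus.

## IV. Ground Robot Model

Fix acceleration and braking bounds $A,B>0$, a maximum cycle time $T>0$ and a goal radius $\varepsilon>0$. The error bounds are:

| Error | Bound |
|---|---|
| curvature | $\delta\ge0$ |
| acceleration | $0\le\mu<\min(A,B)$ |
| sensed position | $0\le\sigma\le\varepsilon$ |
| width of sensed speed interval | $\eta\ge0$ |

These conditions are assumed throughout. Put $A_0=A-\mu$ and $B_0=B-\mu$.

**Plant.** The robot is at the origin, facing along the positive $x$-axis. The waypoint is $(x,y)$, with speed limits $[v_l,v_h]$. Write $r=\sqrt{x^2+y^2}$ and $p=r^2-\varepsilon^2$. For commanded curvature $k$ and acceleration $a$,

$$\mathsf{plant}\equiv t:=0;\ \{x'=v(\kappa y-1),\ y'=-v\kappa x,\ v'=\alpha,\ t'=1\ \&\ t\le T\}.$$

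The environment chooses the duration and measurable signals

$$\kappa\in I=[\kappa_-,\kappa_+]=[k-\delta,k+\delta],\qquad \alpha\in[a-\mu,a+\mu].$$

Brakes hold a stopped robot: at $v=0$ we read $v'=\max(\alpha,0)$. Thus $v\ge0$ always. We write $s$ for distance travelled. The flag $\mathsf{Arr}$ says that the robot has *arrived*, meaning that $r\le\varepsilon$ has held at some time since the waypoint was last set.

**Sensors.** The program $\mathsf{sense}$ returns any $(\hat x,\hat y,\underline v,\overline v)$ with

$$\|(x,y)-(\hat x,\hat y)\|\le\sigma,\qquad 0\le\underline v\le v\le\overline v\le\underline v+\eta.$$

Let $P$ be the closed disc of radius $\sigma$ about $(\hat x,\hat y)$.

**Path condition.** Let $\Gamma_\kappa$ be the circle or line that the robot would follow at constant curvature $\kappa$. The closed version of the annulus inequality in [1] is

$$\mathsf{Ann}(\kappa)\equiv|\kappa p/2-y|\le\varepsilon.$$

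For $r>\varepsilon$, it holds exactly when $\Gamma_\kappa$ passes within $\varepsilon$ of the waypoint. This is clear for $\kappa=0$. Otherwise let $R=1/|\kappa|$, and let $b$ be the distance from the waypoint to the centre $(0,1/\kappa)$. Then $\mathsf{Ann}(\kappa)$ reads $|R-\varepsilon|\le b\le R+\varepsilon$, and $b\ge r-R>\varepsilon-R$ is automatic.

Until arrival we will maintain

$$\mathsf{Aim}\equiv x>0\land\mathsf{Ann}(\kappa_-)\land\mathsf{Ann}(\kappa_+).$$

The test $\mathsf{Tube}$ says that every point of $P$ is within $\varepsilon$ of both $\Gamma_{\kappa_-}$ and $\Gamma_{\kappa_+}$. The $\varepsilon$-neighbourhood of $\Gamma_\kappa$ is a strip or annulus if $|\kappa|\varepsilon<1$, and a disc otherwise. With $e=\varepsilon-\sigma$, the test for each $\kappa=\kappa_\pm$ is therefore

$$\begin{cases}|\kappa(\hat x^2+\hat y^2-e^2)/2-\hat y|\le e&\text{if }|\kappa|\varepsilon<1,\\ \kappa^2\hat x^2+(1-\kappa\hat y)^2\le(1+|\kappa|e)^2&\text{otherwise.}\end{cases}$$

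**Available distance.** Define

$$\mathrm{Arc}(\kappa,q)=\frac2\kappa\arctan\frac{\kappa q}2,\qquad\mathrm{Arc}(0,q)=q.$$

Consider a goal radius $E<r$ for which $\mathsf{Aim}$ holds with $E$ in place of $\varepsilon$. Let $m$ be the point of $I$ nearest to 0. Let $n=\kappa_+$ if $y\ge mr(r-E)/2$, and $n=\kappa_-$ otherwise. Let $r_1$ be the largest solution $\rho\in[E,r]$ of

$$y-n(r^2-\rho^2)/2=m\rho(\rho-E)/2,$$

or $r_1=E$ if there is none. Put

$$y_1=y-\tfrac n2(r^2-r_1^2),\quad y_2=y_1-\tfrac m2(r_1^2-E^2),\quad x_1=\sqrt{r_1^2-y_1^2},\quad x_2=\sqrt{E^2-y_2^2},$$

$$D_E(x,y)=\mathrm{Arc}\Big(n,\frac{r^2-r_1^2}{x+x_1}\Big)+\mathrm{Arc}\Big(m,\frac{r_1^2-E^2}{x_1+x_2}\Big).\tag{1}$$

The second term is omitted if $r_1=E$. Lemma 3 shows that $D_E$ is the shortest distance to the goal that steering errors can produce. The monitor uses $\hat D=D_{\varepsilon+\sigma}(\hat x,\hat y)$, with $\hat D=0$ if $\|(\hat x,\hat y)\|\le\varepsilon+\sigma$.

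**Required distance.** The distance needed to restore the speed limits from speed $v$ is

$$N(v)=\max\Big(0,\ \frac{v^2-v_h^2}{2B_0},\ \frac{v_l^2-v^2}{2A_0}\Big).$$

A decision commits the robot for one cycle, so it needs

$$\hat N=\sup\{s(t)+N(v(t)):\ v(t)\notin[v_l,v_h]\}.\tag{2}$$

The supremum is over $t\in[0,T]$, $v(0)\in[\underline v,\overline v]$ and all signals $\alpha$, with $s(0)=0$ and $\sup\emptyset=0$. Lemma 4 evaluates it in closed form.

**Controller and fallback.** The monitored controller is

$$\begin{aligned}
\mathsf{ctrl}&\equiv(x,y):=*;\ [v_l,v_h]:=*;\ k:=*;\ a:=*;\ \mathsf{sense};\ ?\mathsf{Plan};\ ?\mathsf{Tube};\ ?\mathsf{Go}\\
\mathsf{Win}&\equiv v_l\ge0\land v_h-v_l\ge\eta+(\max(A,B)+\mu)T\\
\mathsf{Plan}&\equiv\hat x>\sigma\land-B\le a\le A\land\mathsf{Win}\\
\mathsf{Go}&\equiv\hat N\le\hat D.
\end{aligned}$$

Without errors, every condition in $\mathsf{Plan}$ is also imposed in [1]. Their further conditions $|k|\varepsilon\le1$ and $v+aT\ge0$ are not needed.

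The fallback $\mathsf{fb}$ keeps the last accepted waypoint, limits and $k$. It runs $\mathsf{sense}$ and sets

$$a:=\begin{cases}-B&\text{if }\overline v>v_h,\\ A&\text{if }\underline v<v_l,\\ \min\big(A,\ (v_h-\overline v)/T-\mu\big)&\text{otherwise.}\end{cases}\tag{3}$$

Under $\mathsf{Win}$ the cases are disjoint, and $a\in[-B,A]$ in each.

## V. Safety, Liveness and Exactness Guarantees

The theorems use a loop invariant $J$, defined in Sect. V-B. Every accepted decision establishes $J$, whatever the previous state.

**Theorem 1 (Safety).** *The following formula is valid:*

$$J\to\big[\big((\mathsf{ctrl}\cup\mathsf{fb});\mathsf{plant}\big)^*\big]\big(J\land(\mathsf{Arr}\to v\in[v_l,v_h])\land(\neg\mathsf{Arr}\to\mathsf{Aim})\big).$$

A cycle can end at any moment, so this covers all times. Since $r\le\varepsilon$ implies $\mathsf{Arr}$, the postcondition implies that of [1].

For $x,p>0$, define

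$$U=\mathrm{Arc}\big(2(|y|-\varepsilon)/p,\ p/x\big).$$

Also put $V=v_h-\eta-2\mu T$. Condition $\mathsf{Win}$ gives $V\ge A_0T>0$.

**Theorem 2 (Liveness).** *Start in any state satisfying $J\land\neg\mathsf{Arr}$.*

*i) On every run of the loop that keeps the waypoint, the robot has arrived by the time it has travelled distance $U$, however often $k$ changes.*

*ii) On every run of $(\mathsf{fb};\mathsf{plant})^*$ of duration at least*

$$\frac1{A_0}\Big(v_h+\frac{2(A+B)U}{V}\Big),$$

*the robot has arrived.*

*In both cases it arrives within the speed limits.*

For the converse, fix a sensor reading and a decision to be executed in the first cycle. A strategy for the later cycles *succeeds* if every run of unbounded duration arrives and obeys the limits from arrival on. The waypoint and limits stay fixed, and the strategy may know the true state and its whole history.

The decision is *recoverable* if, for every true state consistent with the reading, some strategy that holds $k$ and chooses $a\in[-B,A]$ succeeds. These are the same controls as in the liveness theorem of [1].

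**Theorem 3 (Exactness).** *A decision satisfying $\mathsf{Plan}$ is recoverable if and only if it satisfies $\mathsf{Tube}$ and $\mathsf{Go}$.*

Thus perfect sensing after the decision would not recover anything that (3) cannot.

Call a decision *recoverable by steering* if the strategies may also change $k$ in each later cycle, provided the true curvature satisfies $\mathsf{Ann}(\kappa)$ from the start until arrival on every run.

**Theorem 4 (Steering).** *Suppose a decision satisfies $\mathsf{Plan}$ and is recoverable by steering.*

*i) It satisfies $\mathsf{Tube}$ and $\hat N<\hat D+(1+\pi)\varepsilon$.*

*ii) If $\delta=\sigma=\eta=0$, the monitor accepts some $k\in\mathbb R$ and $a\in[-B,A]$ for the same state, waypoint and limits.*

### A. Bounding Path Lengths

In this subsection a dot denotes the derivative with respect to distance, and the subscript 0 denotes initial values. We assume $x_0,p_0>0$. The plant gives

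$$\dot x=\kappa y-1,\qquad\dot y=-\kappa x,\qquad\dot p=-2x.$$

While $x>0$, we can use $p$ as the independent variable. A path that keeps $x>0$ before arrival, and has length $L$ up to arrival, satisfies

$$\frac{dy}{dp}=\frac\kappa2,\qquad L=\int_0^{p_0}f(p,y(p))\,dp,\qquad f(p,y)=\frac1{2\sqrt{p+\varepsilon^2-y^2}}.\tag{4}$$

The function $f$ is convex in $y$ and increasing in $|y|$.

**Lemma 1 (Arcs).** *An arc of constant curvature $\kappa$ from $(x_0,y_0)$ to $(x_1,y_1)$, with $x>0$ before its end, has length*

$$\ell=\mathrm{Arc}\big(\kappa,(r_0^2-r_1^2)/(x_0+x_1)\big),$$

*and $|\kappa|\ell<\pi$.*

*Proof.* For $\kappa=0$ the formula gives $x_0-x_1$. By reflection, it remains to treat $\kappa>0$. The vector $(\kappa x,1-\kappa y)$ has constant length and direction $(\sin\psi,\cos\psi)$, where $\psi\in[0,\pi)$ and $\dot\psi=-\kappa$. Hence

$$\frac{y_0-y_1}{x_0+x_1}=\frac{\cos\psi_1-\cos\psi_0}{\sin\psi_0+\sin\psi_1}=\tan\frac{\kappa\ell}2.$$

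Finally, $y_0-y_1=\kappa(r_0^2-r_1^2)/2$ by (4). ∎

Call a path *annular* if its curvature satisfies $\mathsf{Ann}(\kappa)$ almost everywhere before arrival.

**Lemma 2 (Annular paths).**

*i) An annular path keeps $x>0$ before arrival. If continued far enough it arrives, and its length up to arrival satisfies*

$$U-(1+\pi)\varepsilon<L\le U.$$

*An annular path of constant curvature attains $U$.*

*ii) If $\mathsf{Aim}$ holds initially, every path with curvature in $I$ is annular and preserves $\mathsf{Aim}$ before arrival.*

*Proof.* Work on the maximal initial interval on which $x,p>0$. In case *ii)*, $y-\kappa_-p/2$ has derivative $-(\kappa-\kappa_-)x\le0$, and $y-\kappa_+p/2$ has derivative $(\kappa_+-\kappa)x\ge0$. So the inequalities

$$-\varepsilon\le y-\kappa_+p/2\le y-\kappa_-p/2\le\varepsilon$$

persist. In both cases, then, $\mathsf{Ann}(\kappa)$ holds almost everywhere on this interval.

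The derivative of $(y\pm\varepsilon)/p$ is $2x(y\pm\varepsilon-\kappa p/2)/p^2$. Thus $(y+\varepsilon)/p$ is nondecreasing and $(y-\varepsilon)/p$ is nonincreasing. With $\lambda=p/p_0\in(0,1]$, this gives

$$|y-\lambda y_0|\le(1-\lambda)\varepsilon.\tag{5}$$

By convexity $y^2\le\lambda y_0^2+(1-\lambda)\varepsilon^2$, so $x^2\ge\lambda x_0^2$. Hence $x$ cannot vanish before $p$ does. Moreover, $\sqrt p$ has derivative $-x/\sqrt p\le-x_0/\sqrt{p_0}$, so the path arrives. Only the length bounds remain.

Reflect so that $y_0\ge0$. The constant curvatures $\kappa_1=2(y_0-\varepsilon)/p_0$ and $\kappa_2=2(y_0+\varepsilon)/p_0$ give annular paths. They realize the upper and lower bounds on $y$ in (5), and both arrive with $x=0$. The first maximizes $|y|$ for every $p$, so it is longest by (4). By Lemma 1 its length is $U$, and the second has length $U_2=\mathrm{Arc}(\kappa_2,p_0/x_0)$.

By (5), $|y|$ is minimized for every $p$ by following $\kappa_2$ until $y=0$ and then driving straight. Suppose the turn has length $\ell$ and ends at distance $\rho$ from the waypoint. Then $L\ge\ell+\rho-\varepsilon$, while

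$$U_2=\ell+\mathrm{Arc}\big(\kappa_2,(\rho^2-\varepsilon^2)/\rho\big)<\ell+\rho.$$

Thus $L>U_2-\varepsilon$.

To compare $U_2$ with $U$, put $\theta_1=\arctan\frac{y_0-\varepsilon}{x_0}$, $\theta_2=\arctan\frac{y_0+\varepsilon}{x_0}$ and $\Delta=\theta_2-\theta_1$. Then $\cot\Delta=p_0/(2\varepsilon x_0)$, so $0<\Delta<\pi/2$ and

$$U-U_2=2\varepsilon\cot\Delta\,(\theta_1\cot\theta_1-\theta_2\cot\theta_2),$$

where $\theta\cot\theta=1$ at $\theta=0$. On $[-\pi/2,\pi/2]$ the function $\theta\cot\theta$ is even. It is concave, since its second derivative is $2(\theta\cos\theta-\sin\theta)/\sin^3\theta$. Its slope at $\pi/2$ is $-\pi/2$, so it is $\pi/2$-Lipschitz. Therefore $U-U_2\le\pi\varepsilon\Delta\cot\Delta<\pi\varepsilon$. ∎

**Lemma 3 (Worst steering error).** *If $r>\varepsilon$ and $\mathsf{Aim}$ holds, the least length up to arrival among paths with curvature in $I$ is $D_\varepsilon(x,y)$.*

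*Proof.* Let the starred path use curvature $n$ until the distance to the waypoint is $r_1$, and $m$ afterwards. By Lemmas 1 and 2 it arrives, and (1) is well defined and equals its length $L^*$. If $\delta=0$, it is the only path. So let $\delta>0$, and reflect so that $m\ge0$.

If $m=0$, we may also assume $y_0\ge0$. Every competing path then has

$$|y(p)|\ge\max\big(0,\ y_0-\kappa_+(p_0-p)/2\big)=y^*(p),$$

and (4) gives the result.

Now let $m>0$, so that $m=\kappa_-$. Along the starred path, write $\rho$ for the distance to the waypoint and put $\Sigma=y^*-m\rho(\rho-\varepsilon)/2$. There are three cases.

- (a) $\Sigma_0<0$. The whole path has curvature $m$. It ends with $-\varepsilon\le y_0-\kappa_+p_0/2<y^*(0)<0$.
- (b) $\Sigma_0\ge0$ and $r_1=\varepsilon$. The whole path has curvature $\kappa_+$ and $\Sigma\ge0$. It ends with $0\le y^*(0)<y_0-\kappa_-p_0/2\le\varepsilon$.
- (c) $\Sigma_0\ge0$ and $r_1>\varepsilon$. The path switches from $\kappa_+$ to $m$ where $\Sigma=0$. There $0<y_1<r_1$, and the path ends with $y^*(0)=-\varepsilon y_1/r_1$.

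In each case $|y^*(0)|<\varepsilon$, so $x^*$ is bounded away from zero. Define

$$\Lambda(p)=\int_0^p f_y(q,y^*(q))\,dq=\int_0^p\frac{y^*}{2(x^*)^3}\,dq.$$

For a competing path we have $y(p_0)=y^*(p_0)$. Since $\Lambda(0)=0$, convexity and integration by parts give

$$L-L^*\ge\int_0^{p_0}\Lambda'\,(y-y^*)\,dp=\frac12\int_0^{p_0}\Lambda\,(\kappa^*-\kappa)\,dp.\tag{6}$$

It suffices to show that $\Lambda\le0$ on the arc of curvature $\kappa_-$ and $\Lambda\ge0$ on the arc of curvature $\kappa_+$.

Consider the final arc of curvature $m$ in (a) or (c), and drop the stars. On it, $h=m\rho^2/2-y$ and $Q=1+2hm=m^2x^2+(1-my)^2>0$ are constant. Put

$$g=\frac{y+2h}\rho=\frac{m\rho}2+\frac h\rho,\qquad W=\frac{y+2h}x=\frac g{\sqrt{Q-g^2}}.$$

From $dy/dp=m/2$ and $dx/dp=(1-my)/(2x)$ we get $dW/dp=Qy/(2x^3)$. So $Q\Lambda=W(\rho)-W(\varepsilon)$. Since $W$ increases with $g$, the sign of $\Lambda$ is that of

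$$g(\rho)-g(\varepsilon)=\frac{\rho-\varepsilon}{\rho\varepsilon}\,\Sigma.$$

Here $\Sigma=m\rho\varepsilon/2-h$ increases with $\rho$, and it is at most 0 where the arc begins. Hence $\Lambda\le0$ on this arc, and in (c) $\Lambda=0$ at the switch.

On the arc of curvature $\kappa_+$ in (b) or (c), we have $y^*\ge0$, and $\Lambda=0$ at the endpoint with smaller $p$. Hence $\Lambda\ge0$ there, and (6) is nonnegative. ∎

### B. Proving Safety

Let $d=0$ if $\mathsf{Arr}$ holds, and $d=D_\varepsilon(x,y)$ if $\neg\mathsf{Arr}\land\mathsf{Aim}$ holds. The invariant is

$$J\equiv\mathsf{Win}\land(\mathsf{Arr}\lor\mathsf{Aim})\land N(v)\le d.$$

It implies the postcondition, because $N(v)=0$ exactly when $v\in[v_l,v_h]$.

By Lemma 2 the plant preserves $\mathsf{Arr}\lor\mathsf{Aim}$. By Lemma 3, $d$ is a least remaining length, so within a cycle

$$d(t)\ge\max(0,\ d(0)-s(t)).$$

To preserve $N(v)\le d$, it is therefore enough to show

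$$v(t)\notin[v_l,v_h]\ \Longrightarrow\ s(t)+N(v(t))\le d(0).\tag{7}$$

*Accepted decisions.* Assume $\mathsf{Plan}\land\mathsf{Tube}$. Every possible waypoint $z\in P$ satisfies $\|z\|\le\varepsilon$ or $\mathsf{Aim}$. Writing $d(z)$ for the resulting value of $d$, we claim that

$$\hat D=\min_{z\in P}d(z).\tag{8}$$

If $\|(\hat x,\hat y)\|\le\varepsilon+\sigma$, both sides vanish. Otherwise, view paths in the fixed frame of the robot's initial pose. A path comes within $\varepsilon$ of some point of $P$ exactly when it comes within $\varepsilon+\sigma$ of the centre of $P$. Both $\Gamma_{\kappa_\pm}$ do so, and $\hat x>0$. Lemma 3 with radius $\varepsilon+\sigma$ now gives (8).

So $\mathsf{Go}$ yields $\hat N\le\hat D\le d(0)$, which implies (7). This includes $t=0$, so an accepted decision establishes $J$.

*The fallback.* Assume $J$, and put

$$F_h=s+\frac{v^2-v_h^2}{2B_0},\qquad F_l=s+\frac{v_l^2-v^2}{2A_0}.$$

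Their time derivatives are

$$F_h'=v(1+\alpha/B_0),\qquad F_l'=v(1-\alpha/A_0).\tag{9}$$

We check the three cases of (3).

- If $\overline v>v_h$, then $v(t)>v_h-\eta-(B+\mu)T\ge v_l$ throughout the cycle. Also $\alpha\le-B_0$, so $F_h(t)\le F_h(0)\le d(0)$. This gives (7).
- If $\underline v<v_l$, then $v(t)<v_l+\eta+(A+\mu)T\le v_h$. Also $\alpha\ge A_0$, so $F_l(t)\le F_l(0)\le d(0)$. This gives (7).
- Otherwise $[\underline v,\overline v]\subseteq[v_l,v_h]$. The choice of $a$ ensures $\overline v+(a+\mu)T\le v_h$. Either $a=A$ and the speed increases, or $\underline v+(a-\mu)T\ge v_h-\eta-2\mu T\ge v_l$. The speed stays within the limits, so (7) is vacuous.

Induction on the number of cycles proves Theorem 1. ∎

### C. Proving Liveness

By Theorem 1, $\mathsf{Aim}$ holds before arrival. A run that keeps the waypoint therefore follows an annular path, even if $k$ changes. Lemma 2 gives part *i)*.

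For part *ii)*, consider a fallback cycle that starts at speed $v_0$. We claim that

$$\alpha\ge-v_0/T\qquad\text{and}\qquad\alpha\ge A_0-(A+B)v_0/V.\tag{10}$$

In the first case of (3), $v_0>v_h-\eta\ge\max(V,(B+\mu)T)$. In the other two cases, $\alpha\ge\min(A_0,(V-v_0)/T)$. These facts give the first inequality.

If $v_0\ge V$, the second inequality follows from $\alpha\ge-B-\mu=A_0-(A+B)$. If $v_0<V$, the first case of (3) is excluded, and $V\ge A_0T$ gives $\alpha\ge A_0(1-v_0/V)$. This proves (10).

By the first inequality, a cycle of duration $t$ covers distance $\Delta s\ge v_0t/2$. By the second, its change of speed $\Delta v$ satisfies

$$A_0t\le\Delta v+2(A+B)\Delta s/V.$$

Sum over a run that has not arrived. Its total distance is less than $U$. Its total change of speed is at most $v_h$, because the case analysis in Sect. V-B shows that the speed never exceeds the larger of $v_h$ and its initial value. So the run is shorter than the stated time. Theorem 1 gives the speed at arrival. This proves Theorem 2. ∎

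### D. Proving Exactness

Accepted decisions are recoverable by Theorems 1 and 2. Both converse results use the following strategy for the environment.

**Claim.** *Suppose that any arrival occurs after distance at most $L$, and that the first cycle can reach a time $t$ with $v(t)\notin[v_l,v_h]$ and $s(t)+N(v(t))>L$. Then the controller cannot succeed.*

The environment produces this motion and ends the cycle at $t$. If the robot has arrived, the limits are already violated. Otherwise there are two cases.

- If $v(t)>v_h$, the environment uses $\alpha=a+\mu\ge-B_0$ from then on. By (9), $F_h$ stays above $L$. Any arrival has $s\le L$, and hence $v>v_h$.
- If $v(t)<v_l$, it uses $\alpha=a-\mu\le A_0$. Then $F_l$ stays above $L$, so any arrival has $v<v_l$.

Letting all later cycles last $T$ gives a run of unbounded duration. This proves the claim.

*Proof of Theorem 3.* If $\mathsf{Tube}$ fails, some $z\in P$ is farther than $\varepsilon$ from one of the curves $\Gamma_{\kappa_\pm}$. Take $z$ as the true waypoint and let the environment hold that curvature. The robot never arrives.

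If $\mathsf{Tube}$ holds and $\hat N>\hat D$, take a true waypoint attaining (8). The environment chooses $\kappa$ as a function of distance travelled so as to follow the shortest path. Any arrival then occurs at distance $\hat D$, whatever the accelerations. By (2), the claim applies with $L=\hat D$ for some $v(0)\in[\underline v,\overline v]$. ∎

*Proof of Theorem 4.* If $\mathsf{Tube}$ failed, the choice of $z$ and $\kappa$ above would violate $\mathsf{Ann}(\kappa)$ throughout the first cycle. So $\mathsf{Tube}$ holds.

Take $z$ attaining (8). Let $L=0$ if $\|z\|\le\varepsilon$, and let $L$ be the value of $U$ at $z$ otherwise. A successful strategy produces annular paths, which arrive within distance $L$. The claim forces $\hat N\le L$. When $\|z\|>\varepsilon$, the shortest path of Lemma 3 is annular and has length $\hat D$, so Lemma 2 gives $L<\hat D+(1+\pi)\varepsilon$. For $L=0$ this inequality is trivial. This proves *i)*.

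For *ii)*, the state is known exactly, and $N(v)\le\hat N\le L$. If $r>\varepsilon$, let $k$ be the constant curvature attaining $U$. Since $\delta=0$, this makes $d=U=L$. If $r\le\varepsilon$, take any $k$. In both cases $J$ holds. With $a$ from (3), the decision is recoverable by Theorems 1 and 2, and hence accepted by Theorem 3. ∎

## VI. Implementation: Polynomial Monitors

To run the monitor we must evaluate (2). The lower speed limit needs care, because its worst case can be a motion that first accelerates hard, using up distance, and then loses speed. Write $c=a-\mu$, $C=a+\mu$ and $u^+=\max(u,0)$.

**Lemma 4 (Required distance).** *Under $\mathsf{Plan}$ we have $\hat N=\max(N_h,N_l)$, where*

$$N_h=\begin{cases}\overline vT+\dfrac{CT^2}2+\dfrac{(\overline v+CT)^2-v_h^2}{2B_0}&\text{if }\overline v+CT>v_h,\\[1ex] (\overline v^2-v_h^2)/(-2C)&\text{if }\overline v+CT\le v_h<\overline v,\\ 0&\text{otherwise,}\end{cases}$$

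$$N_l=\begin{cases}G(w_*)&\text{if }v_l>0\text{ and }\underline v+cT<v_l,\\ (v_l^2-\underline v^2)/(2c)&\text{if }\underline v<v_l\le\underline v+cT,\\ 0&\text{otherwise.}\end{cases}$$

*Here*

$$u_w(\tau)=\min\big(\overline v+C\tau,\ w-c(T-\tau)\big),\qquad G(w)=\int_0^Tu_w^+\,d\tau+\frac{v_l^2-(w^+)^2}{2A_0},$$

*and $w_*$ is the point of $K=[\underline v+cT,\ \min(v_l,\overline v+CT)]$ nearest to*

$$w_0=A_0\min\big(T,\ (\overline v+CT)/(A+\mu)\big).$$

The integral is the area of at most two trapezoids.

*Proof.* We show that $N_h$ and $N_l$ are the suprema in (2) over $v(t)>v_h$ and $v(t)<v_l$ respectively. In the zero cases these sets are empty.

For the upper limit, the motion $(\overline v+C\tau)^+$ maximizes both speed and distance. Along it $F_h$ is nondecreasing, since $C\ge-B_0$. Evaluating $F_h$ at $T$, or when the speed falls to $v_h$, gives $N_h$.

In the second case of $N_l$ we have $0<c\le A_0$ and $s(t)\le(v(t)^2-\underline v^2)/(2c)$. This gives the upper bound, and the slowest motion approaches it.

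Consider the first case of $N_l$. For $w\in K$, the function $u_w$ is concave, has slopes in $\{C,c\}$, starts in $[\underline v,\overline v]$ and ends at $w$. So $u_w^+$ is a possible motion, and the supremum is at least $G(w)$. For $w=v_l$ this follows by continuity.

Conversely, take a motion with $v(t)<v_l$. If $C<0$, discard any final period of rest. Then $c\le v'\le C$ almost everywhere. Extend the speed profile to a function $u$ with slope $c$, allowing negative values. Stop at the first time $t_1$ with $t_1=T$ or $u(t_1)=v_l$, and put $w=u(t_1)$. Since $c\le A_0$, the extension does not decrease $F_l$, computed with speed $u^+$.

- If $t_1=T$, then $w\in K$ and $u\le u_w$.
- If $t_1<T$, then $C\ge c>0$ and $w=v_l\in K$, and $u(\tau)\le u_w(\tau+T-t_1)$.

In both cases $F_l(t)\le G(w)$. So the supremum is $\max_KG$.

On $K$, the function $G$ is continuous, and nondecreasing for $w\le0$. For $w>0$,

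$$G'(w)=\min\Big(T,\frac{\overline v+CT-w}{2\mu}\Big)-\frac w{A_0},$$

where the minimum is read as $T$ if $\mu=0$. If $\overline v+CT\ge0$, then $G$ is nondecreasing up to $w_0$ and nonincreasing afterwards. If $\overline v+CT<0$, then $G$ is nondecreasing on $K$ and $w_0\ge\max K$. Either way $w_*$ is a maximizer. ∎

The toolchain used in [1], ModelPlex [16] and VeriPhy [17], works with polynomial arithmetic. To remove the arctangent, define

$$\mathrm{Arc}_0(\kappa,q)=\frac q{\sqrt{1+\kappa^2q^2/4}},\qquad\mathrm{Arc}_{j+1}(\kappa,q)=2\,\mathrm{Arc}_j\Big(\kappa,\frac q{1+\sqrt{1+\kappa^2q^2/4}}\Big).$$

Let $\hat D_j$ be $\hat D$ with $\mathrm{Arc}_j$ in place of $\mathrm{Arc}$, and put

$$M_j\equiv\mathsf{Plan}\land\mathsf{Tube}\land\hat N\le\hat D_j.$$

**Theorem 5 (Polynomial monitors).**

*i) Each $M_j$ is equivalent to a Boolean combination of polynomial inequalities. Under $\mathsf{Plan}\land\mathsf{Tube}$,*

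$$\Big(1-\frac{\pi^2}{24\cdot4^j}\Big)\hat D\le\hat D_j\le\hat D.$$

*In particular, Theorems 1 and 2 hold with $M_j$ as the monitor.*

*ii) If all errors are zero, each $M_j$ accepts every decision that the monitor of [1] accepts.*

*iii) Even if all errors are zero, no first-order formula of polynomial real arithmetic is equivalent to $\mathsf{Plan}\land\mathsf{Tube}\land\mathsf{Go}$.*

*Proof.* We use two standard facts [18]. Sets defined in first-order real arithmetic are semialgebraic, that is, Boolean combinations of polynomial inequalities. The graph of a semialgebraic function of one variable lies in the zero set of a nonzero polynomial.

*i)* Lemma 4 and the definition of $\hat D_j$ express $M_j$ in first-order real arithmetic. For an arc of length $\ell=\mathrm{Arc}(\kappa,q)$, the value $\mathrm{Arc}_0(\kappa,q)$ is the length of its chord. By the half-angle formula for the tangent, $\mathrm{Arc}_j(\kappa,q)$ is the length of the inscribed polygon with $2^j$ equal sides. This length is $\ell\sin\zeta/\zeta$, where $\zeta=|\kappa|\ell/2^{j+1}<\pi/2^{j+1}$. Now use $1-\zeta^2/6\le\sin\zeta/\zeta\le1$.

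*ii)* The monitor of [1] requires $\mathsf{Plan}$, $\mathsf{Ann}(k)$ and $v+aT\ge0$. Then $\mathsf{Tube}$ holds: it follows from $\mathsf{Ann}(k)$ if $r>\varepsilon$, and is trivial otherwise. For the upper limit, that monitor also requires

$$\max(v,v+aT)\le v_h\quad\text{or}\quad(1+|k|\varepsilon)^2F_h(T)+\varepsilon\le\|(x,y)\|_\infty.$$

For the lower limit it requires $\min(v,v+aT)\ge v_l$ or the same inequality for $F_l(T)$. By (9), $F_h$ and $F_l$ are nondecreasing when $\mu=0$. Hence $\hat N\le(r-\varepsilon)^+$. If $r>\varepsilon$, the inscribed polygons join the robot to the goal, so $\hat D_j\ge r-\varepsilon$. Thus $\hat N\le\hat D_j$.

*iii)* Fix $\varepsilon=1$, $v_l=0$, $a=-B$ and a value of $v_h$ satisfying $\mathsf{Win}$. For $R>1$ take $k=1/R$ and $(x,y)=(R,R)$, a quarter circle ahead. Then

$$\hat D=R\Big(\frac\pi2-2\arcsin\frac1{2R}\Big).$$

For $v>v_h$ we have $\hat N=(v^2-v_h^2)/(2B)$. So the largest accepted speed is $(v_h^2+2B\hat D)^{1/2}$. If the monitor were semialgebraic, this function of $R$ would be too, and so would $\arcsin$ on $(0,1/2)$.

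Some nonzero polynomial $H$ would then satisfy $H(\theta,\sin\theta)=0$ on an interval, and by analyticity for all real $\theta$. By periodicity, $H(\cdot,u)$ would have infinitely many zeros for every $u\in[-1,1]$. This forces $H=0$, a contradiction. ∎

For the quarter circle with $R=5$ and $\varepsilon=1$, the formulas allow the following distances for restoring the speed limits.

| Monitor | Errors | Distance |
|---|---|---|
| Bohrer et al. [1] | none | 2.78 |
| $M_0$ | none | 6.33 |
| exact | none | 6.85 |
| exact | $\delta=0.02$ only | 6.70 |

## VII. Conclusions and Lessons

For a waypoint ahead and a speed interval satisfying $\mathsf{Win}$, a decision can be recovered without steering exactly when $\mathsf{Tube}$ holds and $\hat N\le\hat D$. One fallback, which reads only the speed, recovers all such decisions in bounded time. The characterization also constrains planners. Condition $\mathsf{Aim}$ forces $\delta(r^2-\varepsilon^2)\le2\varepsilon$, so steering error limits how far ahead a waypoint can be placed.

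The width condition cannot simply be dropped. Take zero errors, $v_l>0$ and $v_h-v_l<BT$, and start with $v=v_h+BT$ and $d=N(v)$. Full braking passes $\mathsf{Go}$ and must continue while $v>v_h$. A full-length cycle that begins just above $v_h$ then ends, after arrival, below $v_l$.

We have not determined the exact monitor for such narrow intervals, or for a steering fallback, where Theorem 4 leaves an additive gap. Exactness also refers to a single sensor reading and to limits that remain in force after arrival. Finally, unlike [1], we provide neither experiments nor guarantees for machine code. The polynomial monitors $M_j$ are the natural starting point for mechanizing these results.
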